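# Data-Free Self-Distillation for Rectified Flow Recovers the Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for self-distillation in rectified flow (RF) require the real training data and control only velocity risk. We show that a ridge-trained RF teacher can recover the data distribution from its own outputs. The student distills the teacher along the student's sampling trajectories with a small penalty $\mu$, then extrapolates with coefficient $\xi=-\tau\lambda/\mu$, where $\lambda$ is the teacher's penalty. For universal features, as sample sizes grow, the law generated by this recursion approaches the mixture with weight $1-\tau$ on the teacher's law and weight $\tau$ on the true data law. At $\tau=1$ the student is consistent, however over-regularized the teacher is. Under correct specification, logarithmically many rounds attain the rate of optimally tuned retraining on real data. For the deterministic sampler, one small step strictly decreases the actual Wasserstein error, FID and KID. A counterexample shows that some condition on the features is necessary.

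## 1 Introduction

Training a generative model on its own samples tends to degrade it [1, 2], while extrapolating away from a degraded copy often improves it [3, 4, 5]. We ask how far such improvement can go when no real data are available.

We study rectified flow [6]. Given noise $X_0$ and data $X_1$, RF regresses the velocity $u$ on $(t,X_t)$, where
$$X_t=(1-t)X_0+tX_1,\qquad u=X_1-X_0.$$
Roy, Mukherjee and Patil [7] proved that an affine combination of a ridge teacher and its pure-distilled refit lowers velocity risk whenever that risk is nonstationary in the penalty. Their refit uses the real interpolants, and their coefficient is tuned on real targets. For generation, they improve an upper bound on the error. They identify recursion, in which covariates change between rounds, as requiring new tools.

We show that changing the covariates makes the real data unnecessary. A population ridge solution $(\Sigma+\lambda)^{-1}\Sigma W^\star$ can be unshrunk if one knows the covariate second moment $\Sigma$. In supervised regression, the fitted model does not reveal $\Sigma$. In a flow, the covariates at time zero are known noise, and those at time $t$ are produced by the velocities at earlier times. A student that is correct up to time $t$ can therefore simulate the teacher's training design at time $t$ and undo the shrinkage there.

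### 1.1 Contributions and outline

1. **Recursive self-distillation without data.** Section 3 identifies an affine path of generated laws from the teacher to the data (Proposition 1). Our main result is an oracle inequality for a recursion that tracks this path (Theorem 2). It allows misspecification and accounts for both real and synthetic sampling error. Proposition 3 shows that recovery can be impossible without a condition on the features.

2. **Recovery of the data distribution.** Section 4.1 proves consistency from any fixed teacher penalty (Theorem 4). Under correct specification, it gives the rate of tuned retraining, uniformly over all larger teacher penalties (Theorem 5).

3. **Improvement of actual generation error.** Section 4.2 shows that, for the ODE sampler, the tangent to the self-distillation path points at the data law (Theorem 6). The same step thus improves Wasserstein distance, FID and KID.

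### 1.2 Related work

**Self-distillation and optimal mixing.** Unconstrained mixing for ridge regression is analyzed in [8] and transferred to RF in [7]. Dang, Patil and Rinaldo [9] mix a teacher with a refit on fresh covariates at a different penalty. Each of our rounds has that form. They tune the coefficient on labeled data and show that unlabeled data do not identify its optimal value. We assume that $\lambda$ is known, use an explicit coefficient, and generate the covariates from the model.

**Self-consuming models and negative extrapolation.** Standard safeguards against collapse retain real data [2, 10]. Autoguidance [3], SIMS [4] and Neon [5] extrapolate away from a degraded model. Neon's analysis gives a local decrease in risk near a good model with a mode-seeking sampler; see also [11]. Distillation on the student's trajectories is established practice [12] and has been combined with extrapolation for flows [13]. To our knowledge, none of these works proves recovery of the data law.

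**Moment matching and reconstruction.** Moment Guided Diffusion [14] obtains a drift by solving a Gram system on its own particles, and our fixed-point equation is of this type. There, the moments come from data, and existence for the general system is assumed. Correcting a sequential predictor on the states it generates goes back to imitation learning [15]. Stationarity conditions have been used to reconstruct training examples from weights [16]. Our procedure uses only teacher evaluations, and Theorem 5 also covers probes with far fewer parameters than training examples.

## 2 Rectified flow

Let $X_0\sim\mathcal N(0,I_d)$, $X_1\sim\rho_1$ and $T\sim\mathrm{Unif}[0,1]$ be independent, with $\mathbb E|X_1|^2<\infty$. Write $\rho_t$ for the law of $X_t$ and $v^\star(t,x)=\mathbb E[u\mid X_t=x]$. We identify laws with their densities. For a family $p=(p_t)$, let $\mathbb E_p$ and $\|\cdot\|_p$ be the expectation and $L^2$ norm under $\mathrm dt\,p_t(\mathrm dx)$. The excess velocity risk is $\mathcal E(v)=\|v-v^\star\|_\rho^2$.

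We use a linear probe on top of a fixed linear base field:
$$v_W(t,x)=v_{\rm b}(t,x)+W^\top\phi(t,x),\qquad v_{\rm b}(t,x)=A_tx.$$
Here $A_t$ is continuous in $t$, and the measurable map $\phi$ takes values in $\mathbb R^m$, or in $\ell^2$ when $m=\infty$. Unmarked matrix norms are Frobenius norms. Throughout, we assume that for some $R>0$,
$$|\phi(t,x)|\le\sqrt{1-t},\qquad |v^\star(t,x)-v_{\rm b}(t,x)|\le R\sqrt{1-t}.\tag{1}$$

Any bounded feature map can be rescaled to meet the first condition. The second covers every compactly supported law smoothed by Gaussian noise of known covariance $\Gamma\succ0$. Indeed, let $X_1\mid\Theta\sim\mathcal N(\Theta,\Gamma)$ with $\Theta$ bounded. Put $C_t=(1-t)^2I+t^2\Gamma$ and $A_t=\{t\Gamma-(1-t)I\}C_t^{-1}$. Gaussian conditioning gives
$$v^\star(t,x)-A_tx=(1-t)C_t^{-1}\mathbb E[\Theta\mid X_t=x].$$

The teacher $\widehat v=v_{\widehat W}$ is fitted on $N$ independent triples $\mathcal D_N$, with covariates $z_i=(T_i,X_{T_i,i})$:
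$$\widehat W=\arg\min_W\ \frac1N\sum_{i=1}^N|u_i-v_W(z_i)|^2+\lambda\|W\|^2 .$$
Its normal equations read
$$\lambda\widehat W=\frac1N\sum_{i=1}^N\phi(z_i)\{u_i-\widehat v(z_i)\}^\top=\mathbb E_\rho[\phi\,(v^\star-\widehat v)^\top]+\zeta,\tag{2}$$
where the second equality defines the sampling error $\zeta$.

A field $v$ defines a deterministic and a stochastic sampler [17], both started at $\mathcal N(0,I_d)$:
$$\mathrm dY_t=v(t,Y_t)\,\mathrm dt,\tag{3}$$
$$\mathrm dY_t=\{(1+t)v(t,Y_t)-Y_t\}\,\mathrm dt+\sqrt{2(1-t)}\,\mathrm dB_t.\tag{4}$$
Denote their marginals by $\nu^v_t$ and $q^v_t$, respectively. Call $v$ *admissible* if $|v-v_{\rm b}|\le c\sqrt{1-t}$ for some $c$. Girsanov's theorem then gives a unique weak solution of (4). Moreover, $q^{v^\star}=\rho$ (Appendix A.1).

## 3 Data-free self-distillation

For a covariate law $q$, let $\Sigma_q=\mathbb E_q[\phi\phi^\top]$. For a penalty $\mu>0$, define the ridge smoother
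$$S_qg=\mathbb E_q[g\phi^\top](\Sigma_q+\mu)^{-1}\phi .$$
Pure distillation fits the teacher's predictions on $q$ with penalty $\mu$. It gives the field $v_{\rm pd}$ with coefficient matrix $(\Sigma_q+\mu)^{-1}\Sigma_q\widehat W$. Fix $\tau\in[0,1]$ and set $\xi=-\tau\lambda/\mu$. Then
$$\xi(v_{\rm pd}-\widehat v)=D^\top\phi,\qquad D=\tau\lambda(\Sigma_q+\mu)^{-1}\widehat W.\tag{5}$$

### 3.1 An affine path of generated laws

Define
$$p^\tau=(1-\tau)q^{\widehat v}+\tau\rho,\qquad w^\tau=\frac{\tau\rho}{p^\tau}(v^\star-\widehat v),\qquad v^\tau=\widehat v+w^\tau .$$
Thus $v^0=\widehat v$, $v^1=v^\star$ and $|w^\tau|\le|v^\star-\widehat v|$.

**Proposition 1 (Affine path of laws).** *The stochastic sampler with field $v^\tau$ has marginals $p^\tau$. For any family $q$ of positive densities with $(p^\tau/q)w^\tau\in L^2(q)$,*
$$\xi(v_{\rm pd}-\widehat v)=S_q\Big[\frac{p^\tau}{q}\,w^\tau\Big]+\tau\zeta^\top(\Sigma_q+\mu)^{-1}\phi.\tag{6}$$

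Up to smoothing and sampling error, self-distillation on $q=p^\tau$ returns $v^\tau$, which in turn generates $p^\tau$. The mixture is therefore an approximate fixed point. We next show that iteration finds it.

### 3.2 Recursive self-distillation

Fix a clipping level $b>0$. Let $\Pi_t$ be Euclidean projection onto the centered ball of radius $b\sqrt{1-t}$.

> **Algorithm 1 (Data-free RF self-distillation).** Set $v_0=\widehat v$ and $\xi=-\tau\lambda/\mu$. For $k=0,1,\dots$:
>
> 1. Draw $n$ independent covariates $(T,Y_T)$, with $T$ uniform and $Y$ generated by (4) using $v_k$.
> 2. Label them with the original teacher $\widehat v$ and fit $v_{\rm pd}$ with ridge penalty $\mu$.
> 3. Set $v_{k+1}=\widehat v+\Pi_t\{\xi(v_{\rm pd}-\widehat v)\}$.

We treat two classes of features.

- The features are **$\ell$-blocked** if $[0,1]$ is partitioned into finitely many intervals of length at most $\ell$, and each coordinate of $\phi$ is supported on one interval. This allows arbitrary features with a separate head on each interval. Every feature map is $1$-blocked.
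- The features are **universal** if the functions $a^\top\phi$ are dense in $L^r$ of every probability measure on $[0,1)\times\mathbb R^d$, for all $1\le r<\infty$. Examples are Gaussian or Matérn kernel features in $(t,x)$ multiplied by $\sqrt{1-t}$, since those kernel spaces are dense in $C_0$ [18]. Here one head is shared across time.

Define the approximation and variance terms
$$\mathcal A_\tau(\mu)=\inf_{D'}\big\{\|w^\tau-D'^\top\phi\|_{L^4(p^\tau)}^2+\mu\|D'\|^2\big\},\qquad V=\|(\Sigma_\rho+\mu)^{-1/2}\zeta\|^2 .$$

**Theorem 2 (Oracle inequality without data).** *Suppose $|v^\star-\widehat v|\le b\sqrt{1-t}$, and put $\beta=408b^2$. Assume that the features are $\beta^{-1}$-blocked, or that they are universal and $\mu\le\mu_0$. Here $\mu_0>0$ depends only on $\phi,v_{\rm b},\rho_1,b$ and an upper bound on $\|\widehat W\|$. Assume also $V\le\mu e^{-416b^2}/64$, and set*
$$\delta_k=2^{-k}\mathcal E(\widehat v)+\mathcal A_\tau(\mu)+V+\frac{\lambda^2\|\widehat W\|^2}{n\mu^3}.$$
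*Then, for a constant $C$ depending only on $b$, and all $k\ge0$ and $\tau\in[0,1]$,*
$$\mathbb E\big[\|v_k-v^\tau\|_{p^\tau}^2\mid\mathcal D_N\big]\le C\delta_k,\qquad \mathbb E\big[\chi^2(p_1^\tau\,\|\,q_1^{v_k})\mid\mathcal D_N\big]\le C\sqrt{\delta_k}.$$

At $\tau=1$, the first bound controls $\mathcal E(v_k)$, and
$$\mathcal A_1(\mu)=\inf_W\big\{\|v_W-v^\star\|^2_{L^4(\rho)}+\mu\|W-\widehat W\|^2\big\}.$$
The teacher's error is forgotten geometrically, and synthetic sampling makes the last term of $\delta_k$ arbitrarily small. What remains is a bias and a variance at the *student's* penalty $\mu$.

### 3.3 A condition on the features is necessary

**Proposition 3 (Non-identifiability).** *For $d=1$ and $m=2$, there are a probe, a penalty $\lambda>0$, and two Gaussian data laws at $\mathcal W_2$ distance $2$ such that both laws satisfy (1), both true velocities are exactly representable, and the two population teachers coincide.*

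No procedure given only this teacher, the probe and $\lambda$ can recover both laws. Training the same two features with sufficiently many time blocks restores recovery, by Theorem 5 below.

## 4 Generative consequences

### 4.1 Recovery of the data distribution

**Theorem 4 (Consistency from any penalty).** *Let the features be universal. Fix $\lambda>0$, $\tau\in[0,1]$ and $b\ge R(1+\lambda^{-1/2})$. As $N\to\infty$, let $\mu\to0$, $N\mu^2\to\infty$, $n\mu^3\to\infty$ and $k\to\infty$. Then*
$$\chi^2\big((1-\tau)\,q_1^{\widehat v}+\tau\rho_1\ \big\|\ q_1^{v_k}\big)\longrightarrow0\quad\text{in probability}.$$
*For $\tau=1$, both $\mathrm{KL}(\rho_1\|q_1^{v_k})$ and $\mathcal E(v_k)$ tend to zero in probability.*

In the limit, negative mixing has the same effect as replacing a fraction $\tau$ of the teacher's samples by fresh real samples. The teacher's own excess risk has a positive limit unless $v^\star=v_{\rm b}$ almost everywhere.

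For rates, let $d_{\rm eff}(\mu)=\operatorname{tr}\{\Sigma_\rho(\Sigma_\rho+\mu)^{-1}\}$. Let $J$ be the number of blocks, with $J=1$ in the universal case.

**Theorem 5 (The rate of tuned retraining).** *Suppose $v^\star=v_{W^\star}$, each block of rows of $W^\star$ has norm at most $R$, and $\mathbb E[|u-v^\star(T,X_T)|^2\mid T,X_T]\le\sigma^2$. Take $\tau=1$, $b=2R$ and $\mu\le1$. Assume either feature condition of Theorem 2, with $\mu_0$ evaluated at the bound $3R$. Let $\alpha\in(0,1/2)$ and*
$$N\ge\frac{C_1d_{\rm eff}(\mu)}{\alpha\mu},\qquad k\ge1+\log_2(1/\mu),\qquad n\ge\mu^{-4},$$
*where $C_1$ depends only on $R,J,\sigma$. Then for every $\lambda\ge\mu$, with probability at least $1-2\alpha$,*
$$\mathcal E(v_k)\le C_2\mu,$$
*where $C_2$ depends only on $R,J,\sigma,\alpha$. If $\phi$ and $v_{\rm b}$ are $L$-Lipschitz in $x$, then on the same event*
$$\mathcal W_2^2(\nu_1^{v_k},\rho_1)\le C_3\mu,$$
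*where $C_3$ depends additionally on $L$.*

With $m$ features, the rate is $m/N$. If $d_{\rm eff}(\mu)\lesssim\mu^{-s}$, it is $N^{-1/(1+s)}$. These are the standard rates for optimally tuned ridge regression on $N$ real observations [19]. The constants do not depend on $\lambda$.

### 4.2 Guarantee for the deterministic sampler

Now perform one round without clipping, drawing the covariates from the teacher's ODE marginals $\nu=\nu^{\widehat v}$. The student is $\widehat v+\tau g$, where $g=-(\lambda/\mu)(v_{\rm pd}-\widehat v)$. Let $\nu(\tau)$ be its terminal ODE law, so $\nu(0)=\nu_1$.

**Theorem 6 (The tangent points at the data).** *Suppose $v^\star$, $\phi$ and their $x$-derivatives are continuous, and the derivatives are bounded. Let $L$ be the larger of the Lipschitz constants of $v^\star$ and $\widehat v$ in $x$, and set*
$$\varepsilon=e^L\big\|g-(\rho/\nu)(v^\star-\widehat v)\big\|_\nu .$$

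*(a) For every locally Lipschitz $F$ with polynomially bounded gradient,*
$$\left|\frac{\mathrm d}{\mathrm d\tau}\Big|_{0}\int F\,\mathrm d\nu(\tau)-\int F\,\mathrm d(\rho_1-\nu_1)\right|\le\varepsilon\|\nabla F\|_{L^2(\nu_1)} .$$

*(b) With $\mathcal W=\mathcal W_2(\nu_1,\rho_1)$,*
$$\limsup_{\tau\downarrow0}\frac{\mathcal W_2^2(\nu(\tau),\rho_1)-\mathcal W^2}{\tau}\le-\mathcal W^2+2\varepsilon\mathcal W .$$

*(c) Let $\mathcal M(\pi)=\Psi(\int\psi\,\mathrm d\pi)$ satisfy $\mathcal M(\rho_1)=0$. Suppose $\psi$ has finitely many coordinates, each as in (a), and $\Psi$ is convex and differentiable at $\int\psi\,\mathrm d\nu_1$. With $F=\langle\nabla\Psi(\int\psi\,\mathrm d\nu_1),\psi\rangle$,*
$$\frac{\mathrm d}{\mathrm d\tau}\Big|_{0}\mathcal M(\nu(\tau))\le-\mathcal M(\nu_1)+\varepsilon\|\nabla F\|_{L^2(\nu_1)} .$$

*(d) If the features are universal, $\lambda$ is fixed, $\mu\to0$, $N\mu\to\infty$ and $n\mu^3\to\infty$, then $\varepsilon\to0$ in probability.*

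By (b), every sufficiently small negative $\xi$ strictly reduces the actual Wasserstein error whenever that error exceeds $2\varepsilon$. Part (c) gives the corresponding conclusion for population KID and FID under any Lipschitz embedding. KID is a squared distance between polynomial moments. FID is the least mean squared distance between random vectors with prescribed first and second moments, so it is convex in those moments. It is differentiable when the covariances are nonsingular.

## 5 Discussion

Ridge regularization shrinks what a teacher has learned, and a flow can generate the covariates needed to reverse that shrinkage. The student is a function of the teacher and independent randomness, so the statistical error of the original sample remains, through $V$.

The proof of Theorem 2 is conditional on the teacher and uses its training only through (2). It therefore also applies to learned last-layer features satisfying its hypotheses, at a stationary point with weight decay. Bounding $\zeta$ for such features is a separate problem.

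The results have limitations. We assume a known penalty, condition (1), exact simulation and exact ridge fits. Fitting errors would be amplified by $|\xi|$. The constants are exponential in $b^2$, and $\mu_0$ comes from a compactness argument. The full recursion draws covariates from the stochastic sampler, while the result for ODE covariates is first order in $\tau$. We report no experiments.

# Supplement

Appendix A proves the results of Section 3, and Appendix B proves those of Section 4.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

The Fokker–Planck equation of (4) is
$$\partial_tp+\operatorname{div}\big(p\{(1+t)v-x\}\big)=(1-t)\Delta p.\tag{7}$$
We use the superposition principle [20, Theorem 2.5]. It states that a weakly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against $\mathrm dt\,p_t$, is the marginal family of a solution of the associated martingale problem. For admissible $v$, weak uniqueness of (4) then shows that any such solution started at $\mathcal N(0,I_d)$ equals $q^v$.

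The interpolant satisfies $\partial_t\rho+\operatorname{div}(\rho v^\star)=0$. Since $X_0=X_t-tu$, Gaussian integration by parts gives
$$(1-t)\nabla\log\rho_t(x)=-\mathbb E[X_0\mid X_t=x]=tv^\star(t,x)-x.$$
Thus $\rho$ solves (7) with $v^\star$, and $q^{v^\star}=\rho$.

Equation (7) is linear in $(p,pv)$, and
$$p^\tau v^\tau=(1-\tau)q^{\widehat v}\,\widehat v+\tau\rho\,v^\star.$$
Hence $p^\tau$ solves (7) with the admissible field $v^\tau$, proving the first claim. By (2),
$$\tau\lambda\widehat W=\mathbb E_q\big[\phi\,\{(p^\tau/q)w^\tau\}^\top\big]+\tau\zeta.\tag{8}$$
Substituting into (5) gives (6). ∎

### A.2 Ridge and likelihood ratio estimates

The operator $S_q$ is a positive contraction on $L^2(q)$, and $S_qg$ solves a ridge problem. Therefore, for all $D'$,
$$\|g-S_qg\|_q^2\le\|g-D'^\top\phi\|_q^2+\mu\|D'\|^2,\qquad\|(\Sigma_q+\mu)^{-1/2}\mathbb E_q[\phi g^\top]\|\le\|g\|_q.\tag{9}$$

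Let $\widetilde\Sigma$ be the empirical feature second moment of $n$ independent draws from $q$. Let $\widetilde D$ be the matrix in (5) with $\widetilde\Sigma$ in place of $\Sigma_q$. Then $(\widetilde\Sigma+\mu)(\widetilde D-D)=(\Sigma_q-\widetilde\Sigma)D$. Since $|\phi|\le1$,
$$\mathbb E\|\widetilde D-D\|^2\le\frac{\|D^\top\phi\|_q^2}{n\mu^2}\le\frac{\lambda^2\|\widehat W\|^2}{n\mu^3}.\tag{10}$$

**Lemma 7.** *Let $v,v'$ be admissible with $|v-v'|\le c\sqrt{1-t}$. Let $P,Q$ be their path laws under (4), with marginals $p,q$. Let $M_t$ be the density of $P$ relative to $Q$ on paths up to time $t$. Put*
$$\chi(t)=\mathbb E_Q(M_t-1)^2,\qquad y(t)=(1-t)\chi(t),\qquad \Lambda(t)=\int|v-v'|^2\,\mathrm dp_t .$$

*(a) For $s\notin(0,1)$, $\mathbb E_QM_t^s\le e^{s(s-1)c^2}$. The same bound holds for the density ratio of any finite-dimensional marginals. Also, $\chi^2(p_t\|q_t)\le\chi(t)$.*

*(b) Almost everywhere, $0\le(1-t)\chi'\le2c^2y+4\Lambda$. Hence $y(t)\le4\int_0^te^{2c^2(t-s)}\Lambda(s)\,\mathrm ds$.*

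*(c) If $|g|\le c'\sqrt{1-t}$, then $\int|g|^2\,\mathrm dp_t\le2\int|g|^2\,\mathrm dq_t+c'^2y(t)/4$.*

*Proof.* By Girsanov's theorem, $\mathrm dM_t=M_t\vartheta_t^\top\mathrm dB_t$ under $Q$, where
$$\vartheta=\frac{(1+t)(v-v')}{\sqrt{2(1-t)}},\qquad|\vartheta|^2\le\frac{2|v-v'|^2}{1-t}\le2c^2 .$$
The process $M^s$ is a mean-one exponential martingale times $\exp\{\tfrac12s(s-1)\int|\vartheta|^2\}$. Marginal density ratios are conditional expectations of $M$. These facts and Jensen's inequality give (a).

Itô's isometry gives $\chi'=\mathbb E_Q[M^2|\vartheta|^2]$. Using $M^2\le(M-1)^2+2M$ proves the first part of (b). The second follows from $y'\le(1-t)\chi'$ and Grönwall's inequality.

For (c), Cauchy–Schwarz gives
$$\int|g|^2\,\mathrm d(p_t-q_t)\le c'\sqrt{y(t)}\,\|g\|_{L^2(q_t)}\le\|g\|^2_{L^2(q_t)}+c'^2y(t)/4.\qquad∎$$

### A.3 A uniform approximation lemma

A head shared across time can pass errors from later times to earlier ones. The next lemma shows that, for universal features, this effect is a vanishing fraction of the current error.

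**Lemma 8.** *Let $\phi$ be universal, and fix $b,R'>0$. Call $(\widehat W,\tau,v)$ a configuration if $\|\widehat W\|\le R'$, $\tau\in[0,1]$, and both $|v^\star-\widehat v|$ and $|v-\widehat v|$ are at most $b\sqrt{1-t}$. Put*
$$q=q^v,\qquad h=(p^\tau/q-1)w^\tau,\qquad E=\|v-v^\tau\|_{p^\tau}^2 .$$
*There is a function $\eta(\mu)$, tending to zero as $\mu\to0$, such that every configuration satisfies*
$$\|h-S_qh\|_q^2\le\eta(\mu)E,\qquad\mathcal A_\tau(\mu)\le\eta(\mu).$$

*Proof.* All constants below are uniform over configurations. Write $p=p^\tau$, $w=w^\tau$ and $H=h/\sqrt E$. Apply Lemma 7 to $(v^\tau,v)$ with $c=2b$, so that $\sup y\le CE$. If $E=0$, then $p=q$, and we read quotients by $\sqrt E$ as zero.

Let $G$ be the Gaussian path law of (4) with field $v_{\rm b}$, and let $\gamma$ be its marginals. By Lemma 7(a), the densities relative to $G$ of all path laws considered have bounded moments of every positive and negative order. In particular,
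$$\|\cdot\|_q\le C\|\cdot\|_{L^4(\gamma)},\qquad\|\cdot\|_{L^4(p)}\le C\|\cdot\|_{L^8(\gamma)}.\tag{11}$$

*Step 1: every sequence of configurations has a subsequence along which $w$ and $H$ converge almost everywhere.*

Let $\pi_{s,t}(x,z)$ be the transition density of $G$. Duhamel's formula gives $q^v=\gamma+\mathcal Kj^v$, where
$$j^v(s,\cdot)=(1+s)\,q_s^v\,(v-v_{\rm b}),\qquad\mathcal Kj(t,z)=\int_0^t\!\!\int\nabla_x\pi_{s,t}(x,z)\cdot j(s,x)\,\mathrm dx\,\mathrm ds .$$
Fix $t_1<1$. For $s<t\le t_1$, the transition covariance is at least a positive constant times $(t-s)I$. Hence $\int|\nabla_x\pi_{s,t}|\,\mathrm dz\le C(t-s)^{-1/2}$.

Split $\mathcal K$ using a continuous cutoff in $t-s$ at scale $a$. The part near the diagonal has norm $O(\sqrt a)$ on $L^1([0,t_1]\times\mathbb R^d)$. For $z$ in a compact set, the other part has a continuous kernel that vanishes as $|x|\to\infty$, so it is compact by Arzelà–Ascoli. Thus $\mathcal K$ maps bounded sets of $L^1$ to relatively compact sets of $L^1_{\rm loc}([0,1)\times\mathbb R^d)$.

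This applies to $q$ and $q^{\widehat v}$. It also applies to $(p-q)/\sqrt E$, because
$$\|(j^{v^\tau}-j^v)(s,\cdot)\|_{L^1}\le2\int|v^\tau-v|\,\mathrm dp_s+C\sqrt{1-s}\,\|p_s-q_s\|_{L^1}\le2\sqrt{\Lambda(s)}+C\sqrt{y(s)},$$
and the right side integrates to at most $C\sqrt E$.

Pass to a subsequence on which these three functions converge almost everywhere. The limits of $q$ and $q^{\widehat v}$ are positive almost everywhere, by Fatou's lemma and the negative moment bounds. We may also assume that $\tau$ converges and $\widehat W$ converges weakly, so $\widehat v$ converges pointwise. The formulas for $w$ and $H$ now give the claim.

*Step 2: for every $\epsilon>0$, there are $r>2$ and $C_\epsilon$ such that $H=H'+H''$ with $\|H'\|_{L^r(q)}\le C_\epsilon$ and $\|H''\|_q\le\epsilon$.*

Fix $a\in(0,1/2)$. Recall that $(p_t/q_t)(Y_t)=\mathbb E_Q[M_t\mid Y_t]$, and set
$$H'(t,z)=\mathbf 1\{a\le t\le1-a\}\,\frac{w(t,z)}{\sqrt E}\,\mathbb E_Q[M_{t-a}-1\mid Y_t=z].$$
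Orthogonality of martingale increments and Lemma 7(b) give
$$\begin{aligned}\|H''\|_q^2&\le\frac{b^2}{E}\Big[2a\sup y+\int_a^{1-a}(1-t)\{\chi(t)-\chi(t-a)\}\,\mathrm dt\Big]\\&\le\frac{b^2}{E}\Big[2a\sup y+a\int_0^1(1-s)\chi'(s)\,\mathrm ds\Big]\le Ca.\end{aligned}$$
Choose $a$ with $Ca\le\epsilon^2$.

For $t\in[a,1-a]$, put $s=t-a$. Let $\kappa_Q$ be the density of $(Y_s,Y_t)$ under $Q$ relative to $q_s\otimes q_t$, and define $\kappa_G$ likewise. By the Markov property,
$$\mathbb E_Q[M_s-1\mid Y_t=z]=\int(p_s/q_s-1)(x)\,\kappa_Q(x,z)\,q_s(\mathrm dx).$$
For $r\ge2$, Cauchy–Schwarz therefore gives
$$\|H'(t,\cdot)\|_{L^r(q_t)}\le b\sqrt{y(s)/E}\;\|\kappa_Q\|_{L^r(q_s\otimes q_t)} .$$

Under $G$, the canonical correlations of $(Y_s,Y_t)$ are at most some $\varrho\in(0,1)$, uniformly over these $t$. In canonical coordinates, the Gaussian integrand in $\int\kappa_G^{r'}\,\mathrm d(\gamma_s\otimes\gamma_t)$ has precision eigenvalues at least $1-r'\varrho/(1+\varrho)$. This integral equals $\mathbb E_G\kappa_G^{r'-1}$, which is thus uniformly bounded for a fixed $r'\in(2,1+1/\varrho)$.

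Let $\mathcal L$ be the ratio of the joint densities of $(Y_s,Y_t)$ under $Q$ and $G$. For $2<r<r'$,
$$\int\kappa_Q^r\,\mathrm d(q_s\otimes q_t)=\mathbb E_G\Big[\kappa_G^{r-1}\,\mathcal L^r\Big\{\frac{q_s}{\gamma_s}(Y_s)\frac{q_t}{\gamma_t}(Y_t)\Big\}^{1-r}\Big].$$
All factors except the first have bounded moments of every order. Hölder's inequality completes Step 2.

*Step 3: approximation.* Take any sequence of configurations with $\mu\to0$, and pass to the subsequence from Step 1. Fix $\epsilon>0$. Let $H^K$ be the projection of $H$ onto the ball of radius $K$. Since $|H-H^K|\le|H''|+(|H'|-K)_+$, Step 2 gives $\|H-H^K\|_q\le2\epsilon$ for some fixed $K$.

By bounded convergence, $H^K$ converges in $L^4(\gamma)$. By universality, its limit is within $\epsilon$ of some $D'^\top\phi$ in that norm. Equations (9) and (11) give $\limsup\|H-S_qH\|_q\le C\epsilon$, with $C$ independent of $\epsilon$.

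Similarly, $w$ converges in $L^8(\gamma)$, so universality and (11) give $\mathcal A_\tau(\mu)\to0$. Every sequence thus has a subsequence along which both quantities vanish, which proves uniform convergence. ∎

### A.4 Proof of Theorem 2

Write $p=p^\tau$, $w=w^\tau$ and $\omega(t)=e^{-\beta t}$. Let $\|g\|_{q,\omega}^2=\mathbb E_q[\omega|g|^2]$, and set
$$E_k=\|v_k-v^\tau\|_p^2,\qquad E_k^\omega=\|v_k-v^\tau\|_{p,\omega}^2 .$$
Then $E_k^\omega\le E_k\le e^\beta E_k^\omega$, and $E_0\le\mathcal E(\widehat v)$ because $\tau\rho\le p$. In the universal case, choose $\mu_0$ so that $\eta=\eta(\mu)\le e^{-\beta}/128$ for $\mu\le\mu_0$. In the blocked case, set $\eta=0$.

Condition on $\mathcal D_N$ and $v_k$. Put $q=q^{v_k}$ and $h=(p/q-1)w$. Clipping ensures $|v_k-v^\tau|\le2b\sqrt{1-t}$. Lemma 7, applied to $(v^\tau,v_k)$, gives
$$\sup y\le4e^{8b^2}E_k,\qquad b^2\int_0^1\omega y\,\mathrm dt\le\frac{4b^2E_k^\omega}{\beta-8b^2}=\frac{E_k^\omega}{100},\qquad\int|h|^2\,\mathrm dq_t\le b^2y(t).\tag{12}$$
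By (6), the error before clipping is
$$\widetilde D^\top\phi-w=\underbrace{S_qw-w}_{g_1}+\underbrace{S_qh}_{g_2}+\underbrace{\tau\zeta^\top(\Sigma_q+\mu)^{-1}\phi}_{g_3}+\underbrace{(\widetilde D-D)^\top\phi}_{g_4}.$$

*Approximation.* Lemma 7(a) gives $\mathbb E_p(q/p)^2\le e^{8b^2}$. By Cauchy–Schwarz and (9),
$$\|g_1\|_q^2\le e^{4b^2}\mathcal A_\tau(\mu).$$

*Covariate error.* In the blocked case, $\Sigma_q$ is block diagonal, so $S_q$ acts as a contraction on each time interval separately. On each interval, $\omega$ varies by a factor of at most $e<3$. In the universal case, write $S_qh=h-(h-S_qh)$ and apply Lemma 8. In both cases, using (12),
$$\|g_2\|_{q,\omega}^2\le3\|h\|_{q,\omega}^2+2\eta E_k\le\tfrac3{100}E_k^\omega+2\eta E_k .$$

*Real sampling error.* Applying Lemma 7(c) to the functions $a^\top\phi$ gives $\Sigma_p\preceq2\Sigma_q+e^{8b^2}E_kI$. Hence
$$\tau(\Sigma_\rho+\mu)\preceq\Sigma_p+\mu\preceq(2+e^{8b^2}E_k/\mu)(\Sigma_q+\mu).$$
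Inverting, and noting that the case $\tau=0$ is trivial,
$$\|g_3\|_q^2\le\tau^2\|(\Sigma_q+\mu)^{-1/2}\zeta\|^2\le(2+e^{8b^2}E_k/\mu)V.\tag{13}$$
This step requires no independence between $q$ and $\zeta$.

*Synthetic sampling error.* We have $\|g_4\|_q^2\le\|\widetilde D-D\|^2$, whose conditional mean is bounded by (10).

*Contraction.* The projection $\Pi_t$ fixes $w$ and is nonexpansive. Thus $|v_{k+1}-v^\tau|$ is bounded by both $|g_1+\dots+g_4|$ and $2b\sqrt{1-t}$. Lemma 7(c) and (12) yield
$$\begin{aligned}E_{k+1}^\omega&\le\frac{E_k^\omega}{100}+8\sum_{i=1}^4\|g_i\|_{q,\omega}^2\\&\le\frac{E_k^\omega}4+8\Big(2\eta+\frac{e^{8b^2}V}\mu\Big)E_k+8\big\{e^{4b^2}\mathcal A_\tau(\mu)+2V+\|\widetilde D-D\|^2\big\}.\end{aligned}$$
Both $2\eta$ and $e^{8b^2}V/\mu$ are at most $e^{-\beta}/64$. The middle term is therefore at most $E_k^\omega/4$, and the recursion contracts by a factor of $1/2$. Taking expectations and iterating gives
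$$\mathbb E[E_k\mid\mathcal D_N]\le32e^{412b^2}\delta_k .$$

*Terminal law.* Lemma 7(b) gives $\chi'\le8b^2\chi+4\Lambda/(1-t)$. Also $\Lambda(t)\le4b^2(1-t)$. Splitting the integral at $1-a$, for $a\in(0,1]$, we obtain
$$\chi(1)\le4e^{8b^2}\int_0^1\frac{\Lambda(t)}{1-t}\,\mathrm dt\le4e^{8b^2}\Big(\frac{E_k}a+4b^2a\Big).$$
Take $a=\sqrt{E_k}/(2b)\le1$, or let $a\downarrow0$ if $E_k=0$. Then $\chi^2(p_1\|q_1)\le16be^{8b^2}\sqrt{E_k}$. Jensen's inequality finishes the proof. ∎

### A.5 Proof of Proposition 3

Take the base field of Section 2 with $\Gamma=1$, and let $h(t)=(1-t)/\{t^2+(1-t)^2\}$. The data law $\mathcal N(\theta,1)$ has $v^\star-v_{\rm b}=\theta h$. Put $H=\int_0^1h^2$ and choose $t_0$ with $\int_{t_0}^1h^2=H/2$.

Consider the data laws $\rho^\pm_1=\mathcal N(3a\pm1,1)$, and set $s(t,x)=\operatorname{sign}(x-3at)$. By symmetry,
$$\mathbb E_{\rho^\pm}[h^2s\,\mathbf 1\{t>t_0\}]=\pm K,$$
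where $K>0$ does not depend on $a$. Choose $a=H/K$ and define $z=ah\,(2+s)\mathbf 1\{t>t_0\}$. Then
$$\mathbb E_{\rho^\pm}[hz]=(a\pm1)H,\qquad\mathbb E_{\rho^\pm}[z^2]=(\tfrac52a^2\pm4a)H .$$
The residual functionals $\ell^\pm(g)=\mathbb E_{\rho^\pm}[\{(3a\pm1)h-z\}g]$ therefore satisfy
$$\ell^\pm(h)=2aH,\qquad\ell^\pm(z)=(1+a^2/2)H>0 .$$
They agree on the two-dimensional space $\operatorname{span}\{h,z\}$. Since their common value at $z$ is positive, this space has an inner product for which $\langle z,\cdot\rangle=\ell^\pm$.

Let the coordinates of $\phi$ be an orthonormal basis multiplied by a constant $\epsilon>0$ small enough for (1). Set $\lambda=\epsilon^2$. The ridge penalty of a probe $g$ is then $\langle g,g\rangle$. Thus $v_{\rm b}+z$ solves the population normal equations under both laws, and both true velocities lie in the model. ∎

## B Proofs for Section 4

Write $\widehat\Sigma=N^{-1}\sum_i\phi(z_i)\phi(z_i)^\top$.

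### B.1 Proof of Theorem 4

Both $\widehat\Sigma$ and $N^{-1}\sum_i\phi(z_i)\{u_i-v_{\rm b}(z_i)\}^\top$ are averages of independent, square-integrable Hilbert space variables. They differ from their means by $O_{\mathbb P}(N^{-1/2})$. Hence $\widehat W$ converges in probability to the population ridge solution $W_\lambda$, and $\|\zeta\|=O_{\mathbb P}(N^{-1/2})$.

Comparison with $W=0$ gives $\lambda\|W_\lambda\|^2\le\|v^\star-v_{\rm b}\|_\rho^2\le R^2/2$. With probability tending to one, $\|\widehat W\|\le R\lambda^{-1/2}$, and so $|v^\star-\widehat v|\le b\sqrt{1-t}$. Moreover, $V\le\|\zeta\|^2/\mu=o_{\mathbb P}(\mu)$.

Theorem 2 therefore applies with probability tending to one, and $\delta_k\to0$ in probability by Lemma 8. The claims follow from Markov's inequality and $\mathrm{KL}\le\chi^2$. ∎

### B.2 Proof of Theorem 5

Put $\Sigma_\mu=\Sigma_\rho+\mu$ and $\zeta_0=N^{-1}\sum_i\phi(z_i)\{u_i-v^\star(z_i)\}^\top$. Independence gives
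$$\mathbb E\|\Sigma_\mu^{-1/2}\zeta_0\|^2\le\frac{\sigma^2d_{\rm eff}(\mu)}N,\qquad\mathbb E\|\Sigma_\mu^{-1/2}(\widehat\Sigma-\Sigma_\rho)\|^2\le\frac{d_{\rm eff}(\mu)}N .$$
Set
$$c=\min\Big\{\frac14,\ \frac{R^2}2,\ \frac{e^{-416b^2}}{64(1+2R\sqrt J)^2}\Big\},\qquad C_1=\frac{1+\sigma^2}c .$$
By Markov's inequality, both squared norms are at most $c\mu$ with probability at least $1-\alpha$. Work on this event, which does not depend on $\lambda$. It implies $\widehat\Sigma+\mu\succeq\Sigma_\mu/2$.

For $\lambda\ge\mu$,
$$\widehat W-W^\star=-\lambda(\widehat\Sigma+\lambda)^{-1}W^\star+(\widehat\Sigma+\lambda)^{-1}\zeta_0 .$$
The last term has squared norm at most $\mu^{-1}\|(\widehat\Sigma+\mu)^{-1/2}\zeta_0\|^2\le2c\le R^2$. Since $\widehat\Sigma$ is block diagonal, each block of $D^\star=W^\star-\widehat W$ has norm at most $2R$. Thus $|v^\star-\widehat v|\le b\sqrt{1-t}$, $\|D^\star\|\le2R\sqrt J$ and $\|\widehat W\|\le3R\sqrt J$.

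By (2), $\zeta=\zeta_0+(\widehat\Sigma-\Sigma_\rho)D^\star$ and $\lambda\widehat W=\zeta_0+\widehat\Sigma D^\star$. Consequently,
$$V\le c\mu(1+2R\sqrt J)^2,\qquad\lambda\|\widehat W\|\le R+2R\sqrt J,\qquad\mathcal A_1(\mu)\le4R^2J\mu .$$
Theorem 2 gives $\mathbb E[E_j\mid\mathcal D_N]\le C\mu$ for $j\in\{k-1,k\}$, where $E_j=\mathcal E(v_j)$.

For the ODE bound, we also control the last round's coefficient matrix. Let $q=q^{v_{k-1}}$ and define $h$ as in Appendix A.4. By (5) and (8),
$$D=(\Sigma_q+\mu)^{-1}\big\{\Sigma_qD^\star+\mathbb E_q[\phi h^\top]+\zeta\big\}.$$
Equations (9), (12) and (13) give $\|D\|^2\le C(1+E_{k-1}/\mu)$. With (10), this yields
$$\mathbb E\big[E_k/\mu+\|\widetilde D\|^2\mid\mathcal D_N\big]\le C.$$
The sum is at most $C/\alpha$ with conditional probability at least $1-\alpha$, proving the first claim.

On this event, $v_k$ is Lipschitz in $x$ with constant $L'=L(1+3R\sqrt J+\sqrt{C/\alpha})$. The field $v^\star$ is also Lipschitz, so its ODE trajectory $Z_t$ has law $\rho_t$ [6]. Start the trajectory $Y_t$ of $v_k$ at $Z_0$. Then
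$$\frac{\mathrm d}{\mathrm dt}|Y_t-Z_t|^2\le(1+2L')|Y_t-Z_t|^2+|v_k-v^\star|^2(t,Z_t).$$
Grönwall's inequality gives the bound $\mathcal W_2^2(\nu_1^{v_k},\rho_1)\le e^{1+2L'}\mathcal E(v_k)$ used in [7], proving the second claim. ∎

### B.3 Proof of Theorem 6

For (a)–(c), condition on the real and synthetic samples. Let $\Phi_{s,t}$ be the teacher's flow. Let $Y_t$ and $Z_t$ be the trajectories of $\widehat v$ and $v^\star$ from the same $X_0$, with laws $\nu_t$ and $\rho_t$. Put $b_0=R+\|\widehat W\|$, so $|v^\star-\widehat v|\le b_0$.

The two backward flows from a common point differ by at most $b_0e^L$. Their Jacobian determinants lie in $[e^{-dL},e^{dL}]$. The change of variables formula gives
$$\frac{\rho_t}{\nu_t}(Y_t)\le e^{2dL+b_0e^L|X_0|},\qquad\frac{\nu_t}{\rho_t}(Z_t)\le e^{2dL+b_0e^L|X_0|}.\tag{14}$$
Thus $g^\circ=(\rho/\nu)(v^\star-\widehat v)$ has moments of all orders under both $\nu$ and $\rho$.

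Define the linear response operator
$$\mathcal Jf=\int_0^1\nabla\Phi_{t,1}(Y_t)f(t,Y_t)\,\mathrm dt,\qquad(\mathbb E|\mathcal Jf|^2)^{1/2}\le e^L\|f\|_\nu .$$
The student's endpoint satisfies $Y_1^\tau=Y_1+\tau\mathcal Jg+o(\tau)$ pathwise, and $|Y_1^\tau-Y_1|\le|\tau|e^L\sup|g|$.

Let $F$ be locally Lipschitz with $\nabla F\in L^2(\nu_1)$. The curve $t\mapsto\Phi_{t,1}(Z_t)$ joins $Y_1$ to $Z_1$ and has derivative $\nabla\Phi_{t,1}(Z_t)(v^\star-\widehat v)(t,Z_t)$. Its position at each time has a density. By Rademacher's theorem and Fubini's theorem, almost surely,
$$F(Z_1)-F(Y_1)=\int_0^1\big\langle\nabla F(\Phi_{t,1}(Z_t)),\,\nabla\Phi_{t,1}(Z_t)(v^\star-\widehat v)(t,Z_t)\big\rangle\,\mathrm dt .$$
Changing measure from $\rho_t$ to $\nu_t$ shows that the right side has expectation $\mathbb E\langle\nabla F(Y_1),\mathcal Jg^\circ\rangle$. The integrals converge absolutely by Cauchy–Schwarz. Hence $F(Z_1)-F(Y_1)$ is integrable, and
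$$\big|\mathbb E\langle\nabla F(Y_1),\mathcal Jg\rangle-\mathbb E[F(Z_1)-F(Y_1)]\big|\le\varepsilon\|\nabla F\|_{L^2(\nu_1)}.\tag{15}$$

*(a)* The endpoint $Y_1$ has a density and all moments. Dominated convergence identifies the derivative with $\mathbb E\langle\nabla F(Y_1),\mathcal Jg\rangle$. Apply (15).

*(b)* By Brenier's theorem, the optimal map from $\nu_1$ to $\rho_1$ is $\nabla\varphi$ for a convex $\varphi$. This function is finite everywhere because $\nu_1$ has a positive density. It is $\nu_1$-integrable because it lies between an affine function and $\varphi(0)+\langle\nabla\varphi(x),x\rangle$.

Set $F(x)=|x|^2-2\varphi(x)$, so $\|\nabla F\|_{L^2(\nu_1)}=2\mathcal W$. Convexity of $\varphi$ gives, almost everywhere,
$$F(\nabla\varphi(x))\le F(x)-|x-\nabla\varphi(x)|^2 .$$
Integrating gives $\mathbb E[F(Z_1)-F(Y_1)]\le-\mathcal W^2$. Also,
$$\mathcal W_2^2(\nu(\tau),\rho_1)\le\mathbb E|Y_1^\tau-\nabla\varphi(Y_1)|^2=\mathcal W^2+\tau\,\mathbb E\langle\nabla F(Y_1),\mathcal Jg\rangle+o(\tau).$$
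Now apply (15).

*(c)* Use the chain rule, part (a), and the convexity inequality $\int F\,\mathrm d(\rho_1-\nu_1)\le\mathcal M(\rho_1)-\mathcal M(\nu_1)$.

*(d)* Equations (6) and (10), with $q=\nu$ and $\tau=1$, give
$$\|g-g^\circ\|_\nu\le\|S_\nu g^\circ-g^\circ\|_\nu+\mu^{-1/2}\|\zeta\|+O_{\mathbb P}\big((n\mu^3)^{-1/2}\big).$$
By Appendix B.1, the last two terms vanish in probability and $\widehat W\to W_\lambda$ in probability.

It suffices to treat subsequences on which $\widehat W\to W_\lambda$ almost surely. Along them, $\widehat v$ and $\nabla_x\widehat v$ converge uniformly. Thus $L$ stays bounded, the flows and their Jacobians converge, and $g^\circ$ converges pointwise. By (14), this convergence also holds in $L^4(\rho)$, and $\|\cdot\|_\nu\le C\|\cdot\|_{L^4(\rho)}$ uniformly. By universality, the limit of $g^\circ$ can be approximated arbitrarily well in $L^4(\rho)$ by a fixed probe. Equation (9) then gives $\|S_\nu g^\circ-g^\circ\|_\nu\to0$. ∎
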